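\documentclass[letterpaper,11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,mathrsfs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\def\X{\boldsymbol{X}}
\def\x{\boldsymbol{x}}
\def\Isc{\mathcal{I}}
\def\Dsc{\mathcal{D}}
\def\Lsc{\mathscr{L}}
\def\E{{\rm E}}
\def\Pb{{\rm P}}

\begin{document}

\title{A Note on Blackbox Learning of Partially Linear Models:\\ Only the Logistic Link Is Free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Double machine learning in the binary outcome model $\Pb(Y=1\mid A,\X)=G\{\beta_0A+r_0(\X)\}$ needs an estimate of $r_0$. For a continuous exposure $A$, this is not a regression problem that can be handed to a blackbox learner. \cite{liu2020} handled the logistic link by assuming that several auxiliary regressions are learnable as well, and suggested an extension to other partially linear models. We determine what is possible when the learner is only known to estimate $G(r_0)$, at rate $n^{-\alpha}$ with $\alpha<1/2$, from correctly specified samples.

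For the logistic link no polynomial factor is lost. Moreover, a sequence of refits that uses fewer than $n$ observations in total gives root-$n$ inference on $\beta_0$ under the product rate condition for the two nuisance functions of \cite{tan2019}, with no auxiliary regression. For every other smooth link, including the probit, the optimal rate for $r_0$ is $n^{-2\alpha/(3-2\alpha)+o(1)}$. We give a procedure that attains it, and prove that no procedure improves on it even with $\exp(n^{o(1)})$ adaptive refits. Consequently, when the exposure density is known to accuracy $n^{-1/4}$, the threshold for root-$n$ estimation of $\beta_0$ is $\alpha=1/4$ for the logistic link and $\alpha=3/10$ for all others.
\end{abstract}

\section{Introduction}

Suppose we observe $n$ independent copies of a binary outcome $Y$, a scalar exposure $A$ and covariates $\X$, which satisfy
\begin{equation}
\Pb(Y=1\mid A,\X)=G\{\beta_0A+r_0(\X)\}.
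\label{model}
\end{equation}
The link $G$ is a known distribution function and $r_0$ is unknown. For $G={\rm expit}$, the parameter $\beta_0$ is a conditional log odds ratio. Other common choices are the probit and complementary log-log links.

We want to estimate $\beta_0$ while leaving the nonparametric work to an existing learning algorithm, as in \cite{chern2018}. For the logistic link, \cite{tan2019}, building on \cite{chen2007} and \cite{tchetgen2010}, found the estimating function
\begin{equation}
\psi(\beta,r,m)=\left\{Ye^{-\beta A}-(1-Y)e^{r(\X)}\right\}\{A-m(\X)\}.
\label{equ:tan}
\end{equation}
It is unbiased at $\beta_0$ if either $r=r_0$ or $m=m_0$, where $m_0(\x)=\E(A\mid Y=0,\X=\x)$. Any regression method can be applied to $m_0$. The difficulty is $r_0$, which enters (\ref{model}) next to an unknown offset and inside a nonlinear link. The ``full model refitting'' of \cite{liu2020} and \cite{liu2021} recovers it from three further regressions: $M(A,\X)=\Pb(Y=1\mid A,\X)$, $\E(A\mid\X)$ and $\E\{{\rm logit}\,M(A,\X)\mid\X\}$. Each is assumed to be learned at rate $o_p(n^{-1/4})$. \cite{liu2020} closes by suggesting an extension to partially linear $M$-estimators.

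However, these assumptions ask for much more than learnability of $r_0$ and $m_0$. The first regression has an additional covariate. The other two depend on the whole conditional law of $A$, and can be arbitrarily rough even when $r_0$ and $m_0$ are constants. Later optimality theory does not address this point. Structure-agnostic bounds \citep{bala2023,jin2025} take the nuisance estimates as given. The recent results of \cite{gu2026a}, \cite{gu2026b} and \cite{hu2026} concern the identity link and a function class over which one can optimize. So a basic question remains. If a learner could estimate $G(r_0)$ at rate $n^{-\alpha}$ were the exposure absent, how well can it be made to fit (\ref{model})? In this note we find the optimal exponent for every smooth link.

For the logistic link, the exponent is $\alpha$. Randomly discarding observations removes the offset exactly once $\beta_0$ is known. We alternate this step with solving (\ref{equ:tan}), doubling the training sample each time. If $m_0$ is estimated at rate $n^{-\zeta}$ and $\alpha+\zeta>1/2$, the whole run is asymptotically indistinguishable from one that knows $\beta_0$. This gives root-$n$ inference from the two nuisance functions alone, and either rate may be slower than $n^{-1/4}$ (Theorem \ref{thm:logit}).

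For every other link, the exponent is $2\alpha/(3-2\alpha)<\alpha$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The lower bound covers every way of using the learner, including pseudo-outcomes, synthetic data and adaptive refitting. Thus no lossless extension to $M$-estimators exists, already for the probit likelihood. The usual $n^{-1/4}$ rule also fails. Even if both $r_0$ and the entire exposure density are learnable at rate $n^{-0.26}$, no procedure of polynomial cost can guarantee error $n^{-0.48}$ for a probit coefficient. We also find how the loss shrinks when the learner tolerates misspecification.

Several ingredients are borrowed. The effect of outcome-dependent sampling on a logistic model is classical \citep{prentice1979}. Rejection sampling was used as a blackbox reduction by \cite{zadrozny2003}, and to subtract a pilot offset by \cite{fithian2014}. Learning a nuisance function at a pilot value of the target appears in \cite{kallus2024}. \cite{kagan2001} characterized the logistic link by its invariance under case-control sampling; that result concerns one sampling scheme and gives no rates. Our lower bound uses random perturbations on small cells as in \cite{robins2009}, and an oracle that withholds information as in lower bounds for boosting \citep{karbasi2024}. Its Haar weights resemble a device from local privacy \citep{cormode2019}. To our knowledge, the coupling in Theorem \ref{thm:logit}, the obstruction in Proposition \ref{prop:cert} and the resulting rates are new.

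\section{Some preliminary derivation}\label{sec:prelim}

Throughout, $G$ is a twice continuously differentiable distribution function with $G'>0$, and $H={\rm logit}\circ G$. We call $G$ \emph{logistic} if $H$ is affine. We write $\|\cdot\|$ for the $L_2$ norm under the law of the data, with estimated functions held fixed. The law of the data and the learner may change with $n$. For a known constant $B\geq2$, we use two conditions.
\begin{itemize}
\item[(A1)] $A\in[0,1]$, $|\beta_0|\leq B-1$, $|r_0|\leq B$ and $\E\,{\rm Var}(A\mid\X)\geq1/(12B)$.
\item[(A2)] Given $\X=\x$, the exposure has a density $f(a\mid\x)$ on $[0,1]$ with values in $[1/B,B]$.
\end{itemize}
Let $c_0=\exp\{-2\max_{|t|\leq2B}|H(t)|\}$, and fix constants $K_1\geq B^2/c_0^2$ and $K_2\geq1$. The letters $c$ and $C$ denote positive constants that depend only on $G,B,K_1,K_2$ and the exponents involved.

A learner $\Lsc$ maps a data set $\{(Z_i,\X_i)\}_{i\leq N}$ to a function $\widehat g$. Call a law of $(Z,\X)$ \emph{admissible} if $Z$ is binary and its covariate law has a density between $1/K_1$ and $K_1$ relative to the true covariate law.

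\begin{defn}\label{def:learner}
Let $0<\alpha<1/2$, $\alpha\leq\nu\leq1/2$ and $g_0=G(r_0)$. Let $\widehat g$ be the output of $\Lsc$ on $N$ independent draws from an admissible law with regression function $g$. The following are required for every $N$ and every such law.
\begin{itemize}
\item[(i)] $\Lsc$ has \emph{rate} $\alpha$ if $g=g_0$ implies $\E\|\widehat g-g_0\|\leq K_2N^{-\alpha}$.
\item[(ii)] It also has \emph{tolerance} $\nu$ if $\|g-g_0\|\leq N^{-\nu}/K_2$ implies $\Pb(\|\widehat g-g_0\|>K_2N^{-\alpha})\leq1/3$.
\end{itemize}
\end{defn}

We always convert $\widehat g$ to an estimate $\widehat r$ by truncating it to $[G(-B),G(B)]$ and applying $G^{-1}$. Then $\|\widehat r-r_0\|\leq C\|\widehat g-g_0\|$.

\begin{remark}\label{rem:tol}
Every learner of rate $\alpha$ has tolerance $1/2$, after $K_2$ is enlarged. Indeed, the Kullback--Leibler divergence between samples with regression functions $g$ and $g_0$ and a common covariate law is at most $CN\|g-g_0\|^2$, so (ii) follows from the Markov and Pinsker inequalities. Thus $\nu=1/2$ means that nothing beyond (i) is assumed. The other extreme, $\nu=\alpha$, describes a learner with an oracle inequality. Guarantees in between also occur: for single-index models, the error bound of \cite{gollakota2023} grows like the square root of the misspecification.
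\end{remark}

A \emph{blackbox procedure} sees the $n$ observations and may run $\Lsc$ on any data sets, real or synthetic, chosen adaptively and at random. It may evaluate the outputs anywhere, and its own computation is unlimited. Its \emph{cost} is the largest possible total number of observations that it submits to $\Lsc$.

Our procedures use a single operation. Given $|\beta|\leq B$, a function $|\rho|\leq B$ and $h\in(0,1]$, \emph{thinning} keeps each observation independently with probability
\begin{equation}
c_0\,1(A\leq h)\exp\left(-Y\left[H\{\beta A+\rho(\X)\}-H\{\rho(\X)\}\right]\right).
\label{equ:thin}
\end{equation}
Let $Q_{\beta,\rho,h}$ be the law of $(Y,\X)$ for a kept observation.

\begin{prop}\label{prop:thin}
Assume (A1), and either $h=1$ or (A2). An observation is kept with probability at least $c_0^2h/B$. The law $Q_{\beta,\rho,h}$ is admissible, and its regression function $g$ satisfies
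\[
|g(\x)-g_0(\x)|\leq C|\beta-\beta_0|+C_H\,h\,|\rho(\x)-r_0(\x)|,\qquad C_H=B\max_{|t|\leq2B}|H''(t)|.
\]
\end{prop}

\begin{proof}
On $\{A\leq h\}$, the probability (\ref{equ:thin}) lies in $[c_0^2,1]$. Its mean given $\X$ therefore lies in $[c_0^2h/B,Bh]$, which proves the first two claims. Given $(A,\X)$, the log odds of a kept outcome minus $H(r_0)$ equals
\[
\{H(\beta_0A+r_0)-H(\beta A+r_0)\}+\{H(\beta A+r_0)-H(\beta A+\rho)-H(r_0)+H(\rho)\}.
\]
The first term is bounded by $C|\beta-\beta_0|$. The second is an integral of $H''$ over a rectangle of area at most $Bh|\rho-r_0|$. Now use that ${\rm expit}$ is $1$-Lipschitz, and average over $A$.
\end{proof}

For a logistic link $C_H=0$, so thinning at $\beta_0$ gives an exactly specified sample. Other links meet an obstruction. Keeping, discarding or relabeling an observation turns its success probability $p$ into a ratio of two affine functions of $p$, and such maps preserve cross-ratios. The next proposition shows that only the logistic link has shift-invariant cross-ratios. It turns this fact into weights that detect any relabeling $z$.

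\begin{prop}\label{prop:cert}
Suppose $G$ is not logistic. There are $v_1<v_2<v_3<v_4$ and $\beta_*\in(0,1]$, depending only on $G$, with the following property. Fix $\beta\in[\beta_*/2,\beta_*]$ and $|u|\leq B$, and write
\[
p_j(1\mid a)=1-p_j(0\mid a)=G(\beta a+v_j),\qquad q_j=G(u+v_j).
\]
Then there are a point $a_u\in[0,1]$ and functions $\varphi_1,\ldots,\varphi_4$ on $[0,1]$, bounded by $C$ and $C$-Lipschitz on each side of $a_u$, such that
\begin{equation}
\sum_{j=1}^4\varphi_j(a)\,p_j(y\mid a)\,(z-q_j)\geq c|a-a_u|\quad\mbox{for all }a\in[0,1],\ y\in\{0,1\},\ z\in\mathbb{R}.
\label{equ:cert}
\end{equation}
\end{prop}

\begin{proof}
For $v_1<\cdots<v_4$ and $p_j=G(t+v_j)$, let
\[
\chi(t)=\frac{(p_1-p_2)(p_3-p_4)}{(p_1-p_3)(p_2-p_4)}.
\]
As $v_1\to-\infty$ and $v_4\to\infty$, this tends to $\exp\{H(t+v_2)-H(t+v_3)\}$. If $\chi$ were constant for every choice of the $v_j$, then $H'$ would be constant. So for some choice $\chi'$ is nonzero somewhere. After translating the $v_j$, we have $|\chi'|\geq c$ on an interval $[0,\beta_*]$.

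Now put $t=\beta a$. Let $\boldsymbol{V}$ be the $4\times4$ matrix whose $j$th column has entries $p_j$, $1-p_j$, $p_jq_j$ and $(1-p_j)q_j$, and let $D=\det\boldsymbol{V}$. Laplace expansion along the first two rows gives, up to a fixed sign,
\begin{align*}
D&=(p_1-p_2)(p_3-p_4)(q_1-q_3)(q_2-q_4)-(p_1-p_3)(p_2-p_4)(q_1-q_2)(q_3-q_4)\\
&=(p_1-p_3)(p_2-p_4)(q_1-q_3)(q_2-q_4)\{\chi(\beta a)-\chi(u)\}.
\end{align*}
Let $a_u$ minimize $|\chi(\beta a)-\chi(u)|$ over $a\in[0,1]$. Then $|D|\geq c|a-a_u|$, and the sign of $D$ is constant on each side of $a_u$. Using the adjugate of $\boldsymbol{V}$, define
\[
\boldsymbol{\varphi}=-{\rm sign}(D)\,{\rm adj}(\boldsymbol{V})\,(0,0,1,1)^\intercal.
\]
The entries of the adjugate are polynomials in the $p_j$ and $q_j$, which gives the stated regularity. Since $\boldsymbol{V}\boldsymbol{\varphi}=-|D|(0,0,1,1)^\intercal$, the left side of (\ref{equ:cert}) equals $|D|$.
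\end{proof}

\section{Method}\label{sec:method}

\subsection{Logistic link modeling}\label{sec:logit}

Let $G={\rm expit}$ and $h=1$. Then (\ref{equ:thin}) equals $c_0e^{-\beta YA}$, and we write $Q_\beta$ for the law of a kept observation. The learner is reliable on $N$ draws from $Q_\beta$ only if $|\beta-\beta_0|$ is of order $N^{-1/2}$. Training it on nearly $n$ observations thus seems to require the estimator that we are trying to construct. We avoid this circularity by increasing $N$ gradually.

Split the data into $\Isc_1$ and $\Isc_2$, each of size $n_0=\lfloor n/\log n\rfloor$, and the remainder $\Isc_3$. Obtain $\widehat m$, with values in $[0,1]$, by regressing $A$ on $\X$ among the controls in $\Isc_1$ with any learner. Let $\Psi_n(\beta,\rho)$ be the average of $\psi(\beta,\rho,\widehat m)$ over $\Isc_3$, and let $\widehat\beta(\rho)$ minimize $|\Psi_n(\beta,\rho)|$ over $|\beta|\leq B$. Let $k_n$ be the largest integer with $2^{k_n}\leq c_0^2n_0/4$. Starting from $\widehat r^{[0]}=0$, repeat the following for $k=1,\ldots,k_n$.
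\begin{enumerate}
\item Read unused observations of $\Isc_2$, thinning them at $\beta=\widehat\beta(\widehat r^{[k-1]})$, until $2^k$ are kept.
\item Run $\Lsc$ on these $2^k$ pairs $(Y_i,\X_i)$ to obtain $\widehat r^{[k]}$.
\end{enumerate}
Return $\widehat r=\widehat r^{[k_n]}$ and $\widehat\beta=\widehat\beta(\widehat r)$, or zeros if $\Isc_2$ runs out. This makes at most $\log_2n$ calls, costs less than $n$, and does not use the rate of either learner.

\begin{theorem}\label{thm:logit}
Assume (A1). Suppose $\Lsc$ has rate $\alpha$, $\|\widehat m-m_0\|=O_p(n^{-\zeta})$ and $\alpha+\zeta>1/2$. Then the sample on which $\widehat r$ is trained is within total variation distance $o(1)$ of $2^{k_n}$ independent draws from $Q_{\beta_0}$. Moreover,
\[
\sqrt n(\widehat\beta-\beta_0)=\frac{1}{J\sqrt n}\sum_{i=1}^n\psi_i(\beta_0,r_0,m_0)+o_p(1),\qquad J=\E\left[(1-Y)e^{r_0(\X)}\{A-m_0(\X)\}^2\right].
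\]
In particular, $\sqrt n(\widehat\beta-\beta_0)/\sigma$ converges weakly to $N(0,1)$, where $\sigma^2=\E\psi^2(\beta_0,r_0,m_0)/J^2$.
\end{theorem}

\begin{proof}
Fewer than $c_0^2n_0/2$ kept observations are needed, and each one read is kept with conditional probability at least $c_0^2$. So $\Isc_2$ runs out with probability $o(1)$, and we may treat it as infinite. Fix $\zeta'\in(1/2-\alpha,\zeta)$, and condition on a value of $\widehat m$ with $\delta:=\|\widehat m-m_0\|\leq n^{-\zeta'}$.

We first bound the error of one update. Since $\E(Y\mid A,\X)=e^{\beta_0A+r_0}\E(1-Y\mid A,\X)$, every fixed $|\rho|\leq B$ satisfies
\begin{equation}
|\E\psi(\beta_0,\rho,\widehat m)|=\left|\E\{(1-Y)(e^{r_0}-e^\rho)(m_0-\widehat m)\}\right|\leq C\delta\|\rho-r_0\|.
\label{equ:product}
\end{equation}
Let $\xi_\beta(a)=\int_0^ae^{(\beta_0-\beta)s}ds$. Then
\begin{equation}
\Psi_n(\beta,\rho)=\Psi_n(\beta_0,\rho)-(\beta-\beta_0)J_n(\beta),
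\label{equ:linear}
\end{equation}
where $J_n(\beta)$ is the average of $Ye^{-\beta_0A}\xi_\beta(A)(A-\widehat m)$ over $\Isc_3$. It does not involve $\rho$. Its mean is
\[
\E\left[(1-Y)e^{r_0}\,{\rm Cov}\{\xi_\beta(A),A\mid\X,Y=0\}\right]+O(\delta)\geq e^{-2B}J-C\delta,
\]
because $\xi_\beta'\geq e^{-2B}$. Also $J\geq c$ by (A1). The summands are bounded and Lipschitz in $\beta$, so $J_n$ is uniformly within $o_p(1)$ of its mean. Hence the event $\Omega=\{\inf_{|\beta|\leq B}J_n(\beta)\geq c\}$ has probability tending to one. On $\Omega$, (\ref{equ:linear}) gives $c|\widehat\beta(\rho)-\beta_0|\leq2|\Psi_n(\beta_0,\rho)|$. By (\ref{equ:product}), any random $\rho$ independent of $\Isc_3$ therefore satisfies
\begin{equation}
\E\{1_\Omega|\widehat\beta(\rho)-\beta_0|\}\leq C\left(\delta\,\E\|\rho-r_0\|+n^{-1/2}\right).
\label{equ:update}
\end{equation}

Next consider an ideal run, which uses the same $\Isc_3$ but thins at $\beta_0$ in every step. Its fits $\bar r^{[k]}$ are independent of $\Isc_3$. By Proposition \ref{prop:thin}, $\E\|\bar r^{[k]}-r_0\|\leq C2^{-\alpha k}$ for all $k\geq0$.

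The law of a kept triple $(Y,A,\X)$ is an exponential family in $\beta$, whose statistic $-YA$ has variance at most $1/4$. So the divergence of $Q_\beta$ from $Q_{\beta_0}$ is at most $(\beta-\beta_0)^2/8$. By Pinsker's inequality, samples of size $N$ from the two laws are within total variation distance $\sqrt N|\beta-\beta_0|/4$. As long as the actual and ideal runs have agreed, couple their next training samples maximally and give $\Lsc$ the same internal randomness. By (\ref{equ:update}), the runs ever differ with probability at most
\begin{align*}
\Pb(\Omega^c)+\sum_{k=1}^{k_n}2^{k/2}\,\E\{1_\Omega|\widehat\beta(\bar r^{[k-1]})-\beta_0|\}
&\leq o(1)+C\sum_{k=1}^{k_n}2^{k/2}\left(\delta2^{-\alpha k}+n^{-1/2}\right)\\
&\leq o(1)+Cn^{1/2-\alpha-\zeta'}+C(\log n)^{-1/2}=o(1).
\end{align*}
This proves the first claim, and it remains to analyze the ideal run.

Write $\bar r=\bar r^{[k_n]}$, so that $\|\bar r-r_0\|=O_p\{(n/\log n)^{-\alpha}\}$. Given $\bar r$, the difference $\psi(\beta_0,\bar r,\widehat m)-\psi(\beta_0,r_0,m_0)$ has mean $o_p(n^{-1/2})$ by (\ref{equ:product}), and variance $o_p(1)$. Since $|\Isc_3|/n\to1$,
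\[
\Psi_n(\beta_0,\bar r)=\frac1n\sum_{i=1}^n\psi_i(\beta_0,r_0,m_0)+o_p(n^{-1/2}).
\]
By (\ref{equ:linear}), with probability tending to one $\Psi_n(\cdot,\bar r)$ changes sign on $[\beta_0-1,\beta_0+1]$. Then $\widehat\beta$ is a root, so $\widehat\beta-\beta_0=\Psi_n(\beta_0,\bar r)/J_n(\widehat\beta)$. Thus $\widehat\beta$ is consistent and $J_n(\widehat\beta)=J+o_p(1)$, which gives the expansion. The $\psi_i$ are bounded and have variance at least $e^{-B}J$, so the central limit theorem applies.
\end{proof}

\begin{remark}
The first claim transfers more than a rate. Any property that the learner has with probability tending to one on correctly specified samples, such as consistent variable selection, also holds for $\widehat r$.
\end{remark}

\subsection{General link modeling}\label{sec:general}

For a general link, Proposition \ref{prop:thin} leaves a misspecification of order $h\|\rho-r_0\|$, and about $N=nh$ observations are kept. With a pilot of accuracy $N^{-\alpha}$, the learner can be trusted if $(N/n)N^{-\alpha}\lesssim N^{-\nu}$. This suggests the exponent
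\begin{equation}
\alpha_G=\begin{cases}\alpha&\mbox{if $G$ is logistic,}\\ \alpha/(1+\nu-\alpha)&\mbox{otherwise.}\end{cases}
\label{equ:exponent}
\end{equation}
At $\nu=1/2$, the second value is $2\alpha/(3-2\alpha)$. The following procedure attains (\ref{equ:exponent}) without knowing $\alpha$ or $\nu$.

Let $R=\lceil\log\log n\rceil$. Divide half of the data into $R(R+1)$ blocks of equal size $n'\asymp n/R^2$. Start from $\rho=0$ and perform $R$ rounds, each using $R$ new training blocks and one new validation block.
\begin{enumerate}
\item Thin each training block with $(\beta,\rho,h)$, for each $\beta\in n^{-1}\mathbb{Z}\cap[-B,B]$ and each power of two $h\in[1/n,1]$. For each power of two $N$ not exceeding the number kept, run $\Lsc$ on the first $N$ kept pairs. Each resulting fit $r$ gives a candidate $(\beta,r)$.
\item Among these candidates and $(0,0)$, select the one that minimizes $\sum_i[Y_i-G\{\beta A_i+r(\X_i)\}]^2$ on the validation block. Replace $\rho$ by the selected $r$.
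\end{enumerate}
Let $(\widetilde\beta,\widetilde r)$ be the last selection. The cost is polynomial in $n$.

To debias $\widetilde\beta$, suppose we are also given a \emph{pilot density of accuracy} $n^{-\zeta}$. By this we mean a fixed conditional density $\widehat f$ with values in $[1/B,B]$ such that $\E\int_0^1(\widehat f-f)^2(a\mid\X)\,da\leq n^{-2\zeta}$. Put $\widetilde t(a,\x)=\widetilde\beta a+\widetilde r(\x)$, and take the usual orthogonal step on the second half of the data:
\[
\mu(\x)=\frac{\int aG'(\widetilde t)\widehat f\,da}{\int G'(\widetilde t)\widehat f\,da},\qquad
\widehat\beta=\widetilde\beta+\frac{\sum_i\{A_i-\mu(\X_i)\}\{Y_i-G(\widetilde t_i)\}}{\sum_i\{A_i-\mu(\X_i)\}A_iG'(\widetilde t_i)}.
\]

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2), and let $\Lsc$ have rate $\alpha$ and tolerance $\nu$. With $\epsilon_n=(n')^{-\alpha_G}=n^{-\alpha_G+o(1)}$,
\[
|\widetilde\beta-\beta_0|+\|\widetilde r-r_0\|=O_p(\epsilon_n).
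\]
Given a pilot density with $\zeta>0$, also $\widehat\beta-\beta_0=O_p(n^{-1/2}+\epsilon_n^2+\epsilon_nn^{-\zeta})$. Both bounds are uniform over such laws and learners.
\end{theorem}

\begin{proof}
For a candidate $(\beta,r)$, let $d=\|G(\beta A+r)-G(\beta_0A+r_0)\|$. By (A1), $d\asymp|\beta-\beta_0|+\|r-r_0\|$. The excess squared loss of the candidate on one observation is bounded by $1$, with mean $d^2$ and second moment at most $4d^2$. There are polynomially many candidates. Bernstein's inequality and a union bound show that, with probability at least $1-1/n$, the selected one satisfies
\begin{equation}
d^2\leq3\min_{\rm candidates}d^2+C(\log n)/n'.
\label{equ:select}
\end{equation}
The last term is $o(\epsilon_n^2)$, since $\alpha_G<1/2$.

Suppose first that $G$ is not logistic. Consider a round that starts with $\|\rho-r_0\|\leq s\epsilon_n$, where $1\leq s\leq s_0:=2B/\epsilon_n$. Take a grid point $\beta$ within $1/n$ of $\beta_0$. For a small constant $c_1$, let $N$ be the largest power of two with
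\[
N\leq c_1\{n'/(s\epsilon_n)\}^{1/(1+\nu)}=c_1(n')^{1/(1+\nu-\alpha)}s^{-1/(1+\nu)}.
\]
Let $h$ be the smallest power of two with $h\geq2BN/(c_0^2n')$. Then $N\to\infty$ uniformly in $s$, and $h\in[1/n,1]$ if $c_1$ is small. Each training block keeps at least $2N$ observations in expectation, and hence at least $N$ with probability $1-o(1)$. By Proposition \ref{prop:thin}, for small $c_1$ and large $n$,
\[
\|g-g_0\|\leq C/n+CNs\epsilon_n/n'\leq C/n+Cc_1^{1+\nu}N^{-\nu}\leq N^{-\nu}/K_2.
\]
So the training blocks independently give a candidate with $d\leq CN^{-\alpha}$, each with probability at least $1/2$. Also $N^{-\alpha}\leq Cs^{\alpha/(1+\nu)}\epsilon_n\leq Cs^{1/3}\epsilon_n$. By (\ref{equ:select}), except with probability $2^{-R}+1/n$, the round ends with
\[
|\beta-\beta_0|+\|r-r_0\|\leq C_1s^{1/3}\epsilon_n
\]
for a constant $C_1\geq1$. The bound $\|\rho-r_0\|\leq s_0\epsilon_n$ always holds. After $R$ rounds, the factor multiplying $\epsilon_n$ is therefore at most $C_1^{3/2}s_0^{3^{-R}}$, which is bounded because $3^R\geq\log n$. The total failure probability is at most $R(2^{-R}+1/n)=o(1)$.

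If $G$ is logistic, then $C_H=0$. The same argument applied to the last round, with $h=1$ and $N\asymp n'$, gives error $C(n')^{-\alpha}$.

For $\widehat\beta$, condition on $(\widetilde\beta,\widetilde r)$. Since $\int(a-\mu)G'(\widetilde t)\widehat f\,da=0$, we have $\|\E\{(A-\mu)G'(\widetilde t)\mid\X\}\|\leq Cn^{-\zeta}$. A summand of the denominator thus has mean
\[
\widetilde J=\E\{(A-\mu)^2G'(\widetilde t)\}+O(n^{-\zeta})\geq c.
\]
By Taylor expansion and the Cauchy--Schwarz inequality, a summand of the numerator has mean $(\beta_0-\widetilde\beta)\widetilde J+O_p(\epsilon_nn^{-\zeta}+\epsilon_n^2)$. Both averages are within $O_p(n^{-1/2})$ of their means, and the claim follows.
\end{proof}

\subsection{Optimality}\label{sec:lower}

We now show that the loss in (\ref{equ:exponent}) is unavoidable. An \emph{instance} consists of a law satisfying (\ref{model}), (A1) and (A2), a learner of rate $\alpha$ and tolerance $\nu$, and a pilot density of accuracy $n^{-\zeta}$. In this subsection $B$ is large enough depending on $G$, and $K_2$ is large enough depending on $G$, $B$ and $K_1$.

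\begin{theorem}\label{thm:lower}
Let $\alpha<\nu\leq1/2$ and $\zeta\geq0$. Suppose that either
\begin{itemize}
\item[(a)] $\gamma>1$, or
\item[(b)] $G$ is not logistic and $\displaystyle\max\left\{\frac{1}{1+\nu-\alpha},\frac{1+\zeta}{1+\nu}\right\}<\gamma\leq1$.
\end{itemize}
Then there are $c,\eta>0$ such that the following holds for all large $n$. For every blackbox procedure $(\widehat\beta,\widehat r)$ of cost at most $\exp(n^\eta)$, there is an instance with
\[
\Pb\left(\|\widehat r-r_0\|\geq cn^{-\alpha\gamma}\ \mbox{ and }\ |\widehat\beta-\beta_0|\geq cn^{-\alpha\gamma-\zeta}\right)\geq1/3.
\]
In this instance $\X$ is uniform on $[0,1]$. Its learner satisfies Definition \ref{def:learner} even with $g_0$ replaced by $G(r_0+u)$ for any $|u|\leq B$, and even for real responses with $|Z|\leq K_1$.
\end{theorem}

The learner in the proof checks its input on a small hidden set of covariate values. Every sample covered by its guarantee passes the check with high probability. Proposition \ref{prop:cert} will show that a procedure cannot build a large sample that passes.

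\begin{proof}
In case (b), take $v_1,\ldots,v_4$ and $\beta_*$ from Proposition \ref{prop:cert}, and fix $0<\eta<\gamma(1+\nu)-1-\max(\alpha\gamma,\zeta)$. In case (a), take $v_j=j/4$ and $\beta_*=1$, and fix $0<\eta<\gamma(\nu-\alpha)$. Put
\[
N_0=n^\gamma,\quad\epsilon=N_0^{-\alpha},\quad\tau=\epsilon^2,\quad\delta=n^{-\zeta},\quad\kappa=\tfrac14\min(1,\delta/\epsilon),\quad\ell=n^\eta,\quad T=e^\ell,
\]
and $L=\lceil\log_2n\rceil$. Let $\Dsc_l$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-l}$. For such an interval $I$, let $e_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere.

\medskip\noindent\emph{Step 1: two random models.}
Let $\beta$ be either $\beta_*$ or $\beta_*-c_2\epsilon\delta$, for a small constant $c_2$. Define
\begin{align*}
\bar p_\beta(a)&=\frac{1-\tau}{2}\{G(\beta a+\epsilon)+G(\beta a-\epsilon)\}+\frac\tau4\sum_{j=1}^4G(\beta a+v_j),\\
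\lambda_\beta(a)&=\frac{2\{\bar p_{\beta_*}(a)-\bar p_\beta(a)\}}{(1-\tau)\{G(\beta a+\epsilon)-G(\beta a-\epsilon)\}}.
\end{align*}
For small $c_2$, we have $\beta\geq\beta_*/2$ and $|\lambda_\beta|\leq C|\beta-\beta_*|/\epsilon\leq\delta/8$.

Set $\beta_0=\beta$, let $\X$ be uniform on $[0,1]$, and cut this interval into $\lceil T^4\rceil$ equal cells. Give each cell an independent random type, which determines $r_0$ and $f$ on that cell.
\begin{itemize}
\item With probability $\tau$ the cell is \emph{marked}. Draw $j$ uniformly from $\{1,\ldots,4\}$, a level $l$ uniformly from $\{0,\ldots,L-1\}$, and independent uniform signs $s_I$ for $I\in\Dsc_l$. Set $r_0=v_j$ and $f=1+\kappa\sum_{I\in\Dsc_l}s_Ie_I$.
\item For each choice of sign, with probability $\frac{1-\tau}{2}\int_0^1(1\pm\lambda_\beta)\,da$, set $r_0=\pm\epsilon$ and $f\propto1\pm\lambda_\beta$.
\end{itemize}
Conditions (A1) and (A2) always hold. Call the types \emph{typical} if at most a fraction $2\tau$ of the cells are marked, which has probability $1-o(1)$. In that case $\widehat f=1$ is a valid pilot, since its squared error is at most $(2\delta/7)^2+2\tau\kappa^2\leq\delta^2$.

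After averaging over the type of its cell, one observation has $A$ uniform on $[0,1]$ and $\Pb(Y=1\mid A=a)=\bar p_{\beta_*}(a)$, by the choice of $\lambda_\beta$. Write $\bar p(y\mid a)$ for this conditional law. It is bounded away from zero and is the same for both values of $\beta$.

\medskip\noindent\emph{Step 2: hidden weights.}
For each $|u|\leq B$ we define a function $w_u(\x)$ that depends only on the type of the cell of $\x$, vanishes on unmarked cells, and is bounded by a number $\Gamma$. In case (a), let $w_u=1(j=1)-1(j=2)$ and $\Gamma=1$.

In case (b), take $\varphi_j$ and $a_u$ from Proposition \ref{prop:cert}. Let $\Pi\varphi_j$ be obtained by averaging $\varphi_j$ over the intervals in $\Dsc_L$. It has the Haar expansion
\[
\Pi\varphi_j=\bar\varphi_j+\sum_{l<L}\sum_{I\in\Dsc_l}b_{jI}e_I,\qquad\bar\varphi_j=\int_0^1\varphi_j\,da.
\]
For each $l$, the sum $\sum_{I\in\Dsc_l}|b_{jI}|$ is at most the total variation of $\varphi_j$, and so at most $C$. On a marked cell, set
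\[
w_u=\bar\varphi_j+\frac L\kappa\sum_{I\in\Dsc_l}b_{jI}s_I,
\]
and take $\Gamma=CL/\kappa$. Averaging over the level and the signs gives
\begin{equation}
\E(w_u\mid j)=\bar\varphi_j,\qquad\E\{w_uf(a)\mid j\}=\Pi\varphi_j(a).
\label{equ:haar}
\end{equation}

\medskip\noindent\emph{Step 3: the learner.}
For an input $\{(z_i,\x_i)\}_{i\leq N}$, put
\[
S_u=\sum_{i=1}^Nw_u(\x_i)\left[z_i-G\{r_0(\x_i)+u\}\right],\qquad\theta_N=\Gamma\ell\epsilon N^{1-\nu}.
\]
The input \emph{passes} if $N>T$. It also passes if $N_0<N\leq T$, the $\x_i$ lie in distinct cells, all $|z_i|\leq K_1$, and $S_u\leq\theta_N$ for some $u$ in the grid $\mathcal{U}=T^{-1}\mathbb{Z}\cap[-B,B]$. On a passing input, $\Lsc$ returns $G(r_0+\widehat u)$, where $\widehat u\in[-B,B]$ minimizes the absolute value of
\[
F(u)=N^{-1}\sum_{i=1}^N[z_i-G\{r_0(\x_i)+u\}].
\]
On any other input, including one with covariates other than $\X$, it returns the mean response $\bar z$.

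We use the following bound twice. Let $N>N_0$, and let $S$ be a sum of $N$ independent terms, each bounded by $C\Gamma$ and nonzero with probability at most $C\tau$. We have $\theta_N\geq\Gamma\ell\sqrt{N\tau}$ and $N\tau\geq N_0^{1-2\alpha}\to\infty$. So for large $n$, Bernstein's inequality gives
\begin{equation}
\Pb(|S-\E S|>\theta_N/2)\leq2\exp\{-c\ell\min(\ell,\sqrt{N\tau})\}\leq T^{-4}.
\label{equ:bern}
\end{equation}

We now verify the guarantee of $\Lsc$ for fixed typical types. Consider $N$ independent draws with $|Z|\leq K_1$, covariate density at most $K_1$, and a regression function within $N^{-\nu}$ of $G(r_0+u)$ for some $|u|\leq B$.

If $N\leq N_0$, the output is $\bar z$. Since $\|G(r_0+u)-G(u)\|\leq C\epsilon$, its expected error is at most $C(\epsilon+N^{-\nu}+N^{-1/2})\leq CN^{-\alpha}$.

If $N>N_0$, note that $F'\leq-c$ on $[-B,B]$. Hence $\E|\widehat u-u|\leq C\E|F(u)|\leq CN^{-\nu}$, and it suffices to show that the input passes with probability at least $1-C/N$. Only $N\leq T$ needs an argument. Two points share a cell with probability at most $K_1T^{-2}$. For $u'\in\mathcal{U}$ within $1/T$ of $u$, the Cauchy--Schwarz inequality gives
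\[
\E S_{u'}\leq CN\Gamma\sqrt\tau\,(N^{-\nu}+1/T)\leq\theta_N/2.
\]
By (\ref{equ:bern}), $S_{u'}\leq\theta_N$ with probability at least $1-T^{-4}$.

Thus the expected error is at most $CN^{-\alpha}$ for every $N$, where $C$ depends only on $G$, $B$ and $K_1$. By Markov's inequality, both parts of Definition \ref{def:learner} hold once $K_2\geq3C$. So typical types define an instance.

\medskip\noindent\emph{Step 4: no call passes.}
Fix the internal randomness of the procedure. In its \emph{default run}, every call is answered by the mean response. The calls and the output of this run are functions of the data alone. If none of these calls passes, the actual run coincides with the default run.

Let $\Omega$ be the event that $\X_1,\ldots,\X_n$ lie in distinct cells and that no interval in $\Dsc_L$ contains more than $\log n$ of the $A_i$. Given distinct cells, the $A_i$ are independent and uniform, so $\Pb(\Omega)\to1$. Condition on data in $\Omega$. The types of the cells remain independent, and each cell is marked with probability at most $C\tau$.

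Take $u\in\mathcal{U}$ and a call of the default run with $N>N_0$ points in distinct cells and all $|z_i|\leq K_1$. We claim that
\begin{equation}
\E(S_u\mid{\rm data})\geq2\theta_N.
\label{equ:claim}
\end{equation}

In case (a), a point in a cell without data contributes $\tau\{G(u+v_2)-G(u+v_1)\}/4\geq c\tau$ to this mean. Each of the at most $n$ other points contributes at least $-C\tau$. As $N>n^\gamma$ with $\gamma>1$, the total is at least $c\tau N$. Its ratio to $\theta_N$ is at least $cn^{\gamma(\nu-\alpha)-\eta}\to\infty$.

In case (b), let $I_u\in\Dsc_L$ contain $a_u$. Then $|\Pi\varphi_j-\varphi_j|\leq C/n$ outside $I_u$. Consider a point with response $z$ whose cell contains the observation $(A,Y)=(a,y)$. By Bayes' rule, (\ref{equ:haar}) and (\ref{equ:cert}), it contributes
\[
\frac{\tau}{4\bar p(y\mid a)}\sum_{j=1}^4\Pi\varphi_j(a)\,p_j(y\mid a)(z-q_j)\geq\tau\left\{c|a-a_u|-C/n-C\,1(a\in I_u)\right\}.
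\]
On $\Omega$, the subtracted terms total at most $C\tau\log n$ over all points. A point in a cell without data contributes $\frac\tau4\sum_j\bar\varphi_j(z-q_j)$. This is at least $c\tau$, as one sees by summing (\ref{equ:cert}) over $y$ and integrating over $a$.

On $\Omega$, at most $(4nx+2)\log n$ of the $A_i$ lie within distance $x$ of $a_u$. For $x=N/(32n\log n)$, this number is at most $N/4$. Each remaining point of the call either lies in a cell without data or has $|a-a_u|>x$. Therefore
\[
\E(S_u\mid{\rm data})\geq\frac{c\tau N\min(1,N/n)}{\log n}-C\tau\log n.
\]
Since $\gamma>2/3$, the first term dominates. Its ratio to $\theta_N$ increases with $N$, so it is at least
\[
\frac{c\kappa\epsilon N_0^{1+\nu}}{n\ell\log^2n}\geq\frac{c\,n^{\gamma(1+\nu)-1-\max(\alpha\gamma,\zeta)-\eta}}{\log^2n}\to\infty.
\]
This proves (\ref{equ:claim}).

By (\ref{equ:bern}) and (\ref{equ:claim}), $\Pb(S_u\leq\theta_N\mid{\rm data})\leq T^{-4}$. There are at most $T$ calls, none of size above $T$, and at most $2BT+1$ grid points. So the actual and default runs coincide with probability $1-o(1)$.

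\medskip\noindent\emph{Step 5: the default run is inaccurate.}
We may truncate its output $\widehat r$ to $[-B,B]$. On a cell without data, $r_0$ takes each of the values $\pm\epsilon$ with conditional probability at least $1/4$. The conditional mean squared error there is at least $\epsilon^2/2$. Hoeffding's inequality over the cells gives $\|\widehat r-r_0\|\geq\epsilon/2$ with probability $1-o(1)$.

By Step 1, on $\Omega$ the data have the same law under the two values of $\beta$, and so does the default output $\widehat\beta$. Now average over the internal randomness too. For one of the two values, $|\widehat\beta-\beta|\geq c_2\epsilon\delta/2$ with probability at least $1/2-o(1)$. For this value, with probability at least $1/2-o(1)$ the types are typical, the two runs coincide, and both errors are large. Hence some typical assignment of types gives the stated bound.
\end{proof}

Call $e$ an \emph{attainable exponent} if some blackbox procedure of polynomial cost has error $O_p(n^{-e})$ uniformly over instances. The \emph{optimal exponent} is the supremum of the attainable ones.

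\begin{cor}\label{cor:main}
Let $\alpha<\nu\leq1/2$, and define $\alpha_G$ by (\ref{equ:exponent}).
\begin{itemize}
\item[(i)] For $0\leq\zeta\leq\alpha_G$, the optimal exponent is $\alpha_G$ for $r_0$ and $\min(1/2,\alpha_G+\zeta)$ for $\beta_0$. In particular, the optimal exponent for $r_0$ equals $\alpha$ if and only if $G$ is logistic.
\item[(ii)] For $0\leq\zeta\leq1/4$, the exponent $1/2$ is attainable for $\beta_0$ if $\alpha_G+\zeta>1/2$, and is not attainable if $\alpha_G+\zeta<1/2$.
\end{itemize}
\end{cor}

\begin{proof}
Theorem \ref{thm:upper} gives the positive statements, using $\widetilde\beta$ when $\zeta=0$. In (ii), note that $\alpha_G+\zeta>1/2$ forces $\alpha_G>1/4$ and $\zeta>0$. No exponent above $1/2$ is attainable for $\beta_0$, by the parametric submodel with $r_0=0$ and a learner that always returns $G(0)$.

For the other negative statements and logistic $G$, let $\gamma\downarrow1$ in Theorem \ref{thm:lower}. For other $G$, the inequality $\zeta\leq\alpha_G$ is equivalent to $(1+\zeta)/(1+\nu)\leq1/(1+\nu-\alpha)$. In that case let $\gamma\downarrow1/(1+\nu-\alpha)$, so that $\alpha\gamma\downarrow\alpha_G$. The remaining case in (ii) is $\alpha_G<\zeta\leq1/4$. There $\alpha(1+\zeta)/(1+\nu)<\zeta$. Any $\gamma$ slightly above $(1+\zeta)/(1+\nu)$ satisfies (a) or (b), and gives $\alpha\gamma+\zeta<2\zeta\leq1/2$.
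\end{proof}

With $\nu=1/2$ and $\zeta=1/4$, part (ii) gives the thresholds $\alpha=1/4$ and $\alpha=3/10$. The example in the Introduction is Theorem \ref{thm:lower} with $\alpha=\zeta=0.26$, $\nu=1/2$ and $\gamma=0.845$.

\begin{remark}
Theorem \ref{thm:lower} is a worst case over learners, and its learner is built around the unknown $r_0$. It shows that no better reduction can be justified from the guarantee in Definition \ref{def:learner}. It does not say that a particular algorithm suffers the loss, and it does not restrict an analyst who can modify the algorithm's loss function. Together with Theorem \ref{thm:upper}, it identifies the extra property that a non-logistic link requires: the learner must tolerate misspecification of the same polynomial order as its own error.
\end{remark}

\section{Conclusion}

We have determined how much of a blackbox learner's accuracy can be carried into a partially linear model for a binary outcome. With the logistic link, thinning preserves the learner's exponent. Refitting on samples of doubling size then gives rate doubly robust inference without the auxiliary regressions of \cite{liu2020}. With any other link, the optimal exponent drops from $\alpha$ to $\alpha/(1+\nu-\alpha)$, and the condition for root-$n$ estimation becomes stricter accordingly.

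Some cases remain open. Our upper and lower exponents need not match when the exposure density is known more accurately than $n^{-\alpha_G}$. The lower bound uses exposure densities that are bounded but not smooth, and a learner whose guarantee covers covariate laws with a bounded density ratio. We have not determined the exponents under stronger assumptions on either.

\end{document}
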